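# Limits to Information Enrichment in Lasso Path Unit Root Tests for Gaussian Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information enrichment raises the divergence rate of the activation knot statistic of Arnold and Reinschlüssel [arXiv:2404.06205] from $T$ to $T^2$. We determine its effect on error probabilities in a Gaussian AR(1) model with root $\varrho$ and zero initial condition. For regressions without lagged differences, and with exact quantiles in the auxiliary statistic, we derive the logarithmic null tail of the enriched statistic, including its constant. Under a fixed stationary alternative, the negative log p-value has exact order $T^{4/5}$, compared with $T$ without enrichment. The enriched test thus has Bahadur efficiency zero, with or without a constant or trend. In models without a trend, this loss persists for all positive weight exponents, all fixed lag orders and any number of simulations. Without a trend and lagged differences, the plain test already attains two limits. No test has a larger Bahadur slope, and no auxiliary statistic that avoids exponentially small values can raise its type II error exponent $\log(2-\varrho)$.

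## 1 Introduction

Shrinkage methods offer an alternative to classical pretests for the order of integration of a time series. Caner and Knight (2013) use Bridge estimators for this purpose. Kock (2016) establishes the oracle property of the adaptive Lasso (Zou, 2006) in augmented Dickey-Fuller (ADF) regressions. The adaptive Lasso leaves the researcher free to choose the penalty weight of the lagged level, which raises the question of how much a good choice can achieve.

Reinschlüssel and Arnold (2024) multiply the usual weight by the simulated unit root statistic $J$ of Herwartz and Siedenburg (2010), a device they call information enrichment. Arnold and Reinschlüssel (2024a) build a test $\tau$ on the knot at which the lagged level enters the solution path, and obtain a second test $\breve\tau$ from the enriched weight. Under fixed alternatives, $\tau$ diverges at rate $T$ and $\breve\tau$ at rate $T^2$. They read this as a sign of higher power, and their simulations show gains against local alternatives at the 5% level. Arnold and Reinschlüssel (2024b) add bootstrap versions.

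A divergence rate is informative only together with the null tail. The efficiency measure of Bahadur (1967) combines the two, while that of Hodges and Lehmann (1956) compares type II errors at a fixed level. For Gaussian autoregressions, Bercu et al. (1997) and Bercu (2001) derive large deviations of the standard estimators, and Jiang et al. (2022) obtain exponential power rates against explosive alternatives. These results do not cover $J$, which is a conditional quantile range of a ratio of Gaussian forms. We know of no earlier result on the null tail of $\breve\tau$.

We find that enrichment slows the decay of the p-value. In a Gaussian AR(1) model, with no lagged differences and exact quantiles in $J$, a random walk produces $\breve\tau\ge z$ with probability $\exp\{-(C+o(1))z^{2/5}\}$ for $1\ll z\ll T^{5/2}$ and an explicit $C$. A statistic of order $T^2$ therefore yields a negative log p-value of order only $T^{4/5}$. The proof reduces $J$ to the high-frequency part of the cumulated series and solves a joint small ball problem for the series and its cumulation. The two marginal problems are classical for Brownian motion, see Khoshnevisan and Shi (1998), Fill and Torcaso (2004) and, for demeaned processes, Nazarov and Petrova (2023).

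For models without a trend, we then show that other positive exponents, other fixed lag orders and finite simulation sizes do not remove the loss. If there are also no lagged differences, no test improves on the p-value exponent of $\tau$, and no enrichment in a broad class improves on its type II error exponent.

Section 2 defines the tests and Section 3 presents the results. Section 4 compares them with published critical values, and Section 5 concludes. Proofs are in Appendix A.

We write $P_0$ for probability under the unit root and $P_\varrho$ for probability under the root $\varrho$. Both include any simulation randomness. The relation $a_T\asymp_p b_T$ means that $a_T/b_T$ and $b_T/a_T$ are $O_p(1)$, and $\asymp$ is its deterministic version. Norms are Euclidean, and $c,C$ are positive constants that may change between lines.

## 2 Activation knot tests in autoregressions

We observe $y_0,\dots,y_T$ from
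$$y_t=d_t+x_t,\qquad x_t=\varrho x_{t-1}+\varepsilon_t,\qquad x_0=0,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,\sigma^2),\tag{1}$$
with unknown $\sigma^2$, and test $\varrho=1$. The component $d_t$ is zero (Case 0), a constant (Case 1) or a linear trend (Case 2).

As in Arnold and Reinschlüssel (2024a), the data are adjusted by first-difference detrending. We subtract $y_0$ in Cases 0 and 1, and $y_0+(t/T)(y_T-y_0)$ in Case 2. From here on, $y_t$ denotes the adjusted series.

Let $\hat\rho$, $\hat\delta_j$ and $\hat\sigma^2=\mathrm{RSS}/(T-p-1)$ come from the OLS regression of $\Delta y_t$ on $y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p}$. Put $\hat\omega=\hat\sigma/|1-\sum_j\hat\delta_j|$. The adaptive Lasso minimises
$$\sum_t\Big(\Delta y_t-\rho y_{t-1}-\sum_{j=1}^p\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(w|\rho|+\sum_{j=1}^p|\hat\delta_j|^{-\gamma_2}|\delta_j|\Big),\qquad\gamma_2>0.\tag{2}$$
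The activation knot $\lambda_0(w)$ is the supremum of the $\lambda$ at which the fitted $\rho$ is non-zero.

To compute $J$, regress $y_t/\hat\omega$, $t=1,\dots,T$, on the deterministic terms of the case at hand and an independent standard Gaussian random walk. Let $\hat\zeta$ be the coefficient of the walk, and fix $\alpha\in(0,1/2)$. From $R\ge2$ independent repetitions, form the range of order statistics
$$J_R=\hat\zeta_{(R+1-j)}-\hat\zeta_{(j)},\qquad j=\lceil\alpha R/2\rceil .$$
Its exact counterpart $J_\infty$ is the distance between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\zeta$ given the data.

We study the family
$$\tau_{\gamma,\kappa}=T^{\gamma-1}\lambda_0\big(|\hat\rho|^{-\gamma}J_R^{\kappa}\big)/\hat\sigma^2,\qquad\gamma>0,\ \kappa\ge0 .$$
Arnold and Reinschlüssel (2024a) consider $\kappa\in\{0,\gamma\}$ and implement $\tau=\tau_{1,0}$ and $\breve\tau=\tau_{1,1}$. They obtain critical values from Gaussian random walks with $p=0$. In that case, $\tau$ is the squared Dickey-Fuller t-ratio and $\breve\tau=\tau/J_R$.

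**Definition 1 (Evidence).** For a statistic $\mathcal T$ with null tail $\bar F_T(z)=P_0(\mathcal T\ge z)$, the evidence is the negative log p-value, $\mathcal E(\mathcal T)=-\log\bar F_T(\mathcal T)$.

The test of level $e^{-L}$ rejects if $\mathcal E(\mathcal T)\ge L$. Under a fixed alternative, the probability limit of $2\mathcal E(\mathcal T)/T$ is the Bahadur slope. Bahadur efficiency is a ratio of slopes.

**Assumption 1 (Alternatives).** The root $\varrho=\varrho_T$ satisfies $\liminf\varrho_T>-1$ and $n:=T(1-\varrho_T)\to\infty$.

This covers fixed stationary roots, for which $n\asymp T$, and stationary roots that approach one more slowly than at rate $1/T$.

## 3 Error probabilities of the knot tests

### 3.1 A bound for all tests

Let
$$\mathcal K_T=\frac T2\log\frac{2}{1+\varrho},$$
which is of order $n$ under Assumption 1.

**Proposition 1.** *Consider model (1) under Assumption 1.*

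1. *If $\hat\pi$ is any p-value that is valid under $\varrho=1$ for all $\sigma$ and $d_t$, then $-\log\hat\pi\le(1+o_p(1))\mathcal K_T$.*
2. *Let $p=0$. Then $\mathcal E(\tau)/\mathcal K_T\xrightarrow{p}1$ in Cases 0 and 1, and $\mathcal E(\tau)\asymp_p n$ in Case 2.*

*Proof.* See Appendix A.

Proposition 1 adapts the optimality theory for likelihood ratio tests of Bahadur (1967) and Raghavachari (1970), and serves as our benchmark. In Cases 0 and 1, no choice of weight can add to the evidence of $\tau$ at first order.

### 3.2 The price of information enrichment

Let $H_\infty$ be the integral over $[0,1]$ of the square of a standard Brownian motion, which is OLS-demeaned in Case 1 and OLS-detrended in Case 2. For an independent $Z\sim N(0,1)$, define $q$ by $P(|Z|\le qH_\infty/2)=1-\alpha$. Put
$$c_*=5\cdot2^{-17/5}\approx0.474 .$$

**Theorem 1.** *Consider model (1) in Case 0, 1 or 2, with $p=0$ and $R=\infty$.*

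1. *If $z\to\infty$ and $z=o(T^{5/2})$, then*
$$-\log P_0(\breve\tau\ge z)=(c_*+o(1))\,(qz)^{2/5}.$$
2. *Under Assumption 1, $\breve\tau\asymp_p n^2$ and $\mathcal E(\breve\tau)\asymp_p n^{4/5}$.*

*Proof.* See Appendix A.

By part 2, $\mathcal E(\breve\tau)/\mathcal E(\tau)\asymp_p n^{-1/5}$. The Bahadur efficiency of $\breve\tau$ relative to $\tau$ is thus zero at every fixed stationary root. The enriched test needs a sample of order $T^{5/4}$ to match the evidence that $\tau$ draws from $T$ observations.

The exponent has a simple explanation. The statistic $J$ measures the size of the cumulated series. Under the alternative, the cumulated series still contains a random walk, and $J$ is of order $1/n$. Under the null, a path with $\tau$ of order $L$ has probability $e^{-O(L)}$. For a cost of the same order, the path can also suppress its low frequencies, which reduces $J$ to order $L^{-3/2}$. Such a path yields $\breve\tau\asymp L^{5/2}$ and matches the value $n^2$ once $L\asymp n^{4/5}$.

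**Remark 1.** The null paths that attain $c_*$ in the proof have a spectrum proportional to $\nu^2/(\nu^2+2^{-4/5}L^2)^2$ at frequency $\nu/T$, where $L=(qz)^{2/5}$. This spectrum vanishes at the origin. Extreme critical values of $\breve\tau$ are therefore driven by random walks that look over-differenced.

Proposition 1 and Theorem 1 immediately give the following power comparison.

**Corollary 1.** *Under the conditions of part 2 of Theorem 1, let both tests have level $e^{-L}$ with $L\to\infty$.*

1. *The power of $\tau$ tends to one if $n/L\to\infty$.*
2. *The power of $\breve\tau$ tends to zero if $n/L^{5/4}\to0$, and to one if $n/L^{5/4}\to\infty$.*

Vanishing levels are needed for consistent classification. At level $1/T$ and $\varrho=1-(\log T)^{9/8}/T$, for example, $\tau$ detects stationarity with probability tending to one and $\breve\tau$ with probability tending to zero.

### 3.3 Other weights, lag orders and simulation sizes

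One might hope to avoid the loss by giving $J$ a small exponent, or by using the Lasso path of a larger model. The next result rules this out.

**Theorem 2.** *Consider model (1) in Case 0, 1 or 2. Fix $p\ge0$ and $\gamma,\kappa>0$, and let $R=R_T\in\{2,3,\dots,\infty\}$ be arbitrary. Put $\theta=1/(\gamma+3\kappa/2)$.*

1. *If $z\to\infty$ and $z^\theta=o(T)$, then*
$$-\log P_0(\tau_{\gamma,\kappa}\ge z)=O\big(\min\{z^\theta,\ R\log z\}\big).$$
2. *Under any alternative for which $\tau_{\gamma,\kappa}=O_p(T^{\gamma+\kappa})$,*
$$\mathcal E(\tau_{\gamma,\kappa})=O_p\big(\min\{T^{(\gamma+\kappa)\theta},\ R\log T\}\big)=o_p(T).$$
*In Cases 0 and 1, this includes every fixed $|\varrho|<1$.*

*Proof.* See Appendix A.

Every positive amount of enrichment thus gives Bahadur slope zero at these alternatives. If $R$ is held fixed, as in the common choice $R=150$, the p-value decays at most polynomially in $T$.

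**Remark 2.** Enlarging the null hypothesis can only increase a worst-case p-value. The bounds of Theorem 2 therefore also hold if size is controlled over any class of error processes that contains Gaussian white noise.

### 3.4 Type II errors at a fixed level

Enrichment might still make the type II error vanish faster when the level is fixed. We examine this for a general auxiliary statistic $G_T>0$, which may be randomised. For $p=0$, the weight $G_T/|\hat\rho|$ gives the statistic $\tau/G_T$.

Some restriction is needed, since an arbitrary $G_T$ can turn $\tau/G_T$ into any positive statistic. We only exclude exponentially small values.

**Assumption 2 (Auxiliary statistic).** A conditional median $\bar G_T$ of $G_T$ given the data satisfies $T^{-1}\log P_\varrho(\bar G_T\le e^{-\epsilon T})\to-\infty$ for every $\epsilon>0$.

**Theorem 3.** *Consider model (1) in Case 0 or 1, with $p=0$ and fixed $|\varrho|<1$. Let the critical values $k_T$ be bounded away from zero and infinity.*

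1. *$T^{-1}\log P_\varrho(\tau\le k_T)\to-\log(2-\varrho)$.*
2. *Under Assumption 2, $\liminf T^{-1}\log P_\varrho(\tau/G_T\le k_T)\ge-\log(2-\varrho)$.*
3. *Assumption 2 holds for $G_T=J_R^\kappa$, for every $\kappa>0$ and every sequence $R_T$.*

*Proof.* See Appendix A.

The value $\log(2-\varrho)$ agrees with the rate function of the least squares estimator in Bercu et al. (1997), evaluated at one. The new content is in parts 2 and 3. The statistic $\tau/J_R^\kappa$ diverges at rate $T^{1+\kappa}$ for arbitrarily large $\kappa$, yet its error exponent never exceeds that of $\tau$. The obstacle is that the knot is proportional to $|\sum_t y_{t-1}\Delta y_t|$, and a large final observation can make this sum vanish.

## 4 Numerical evidence

Moving from the 10% to the 1% level doubles $L$. At leading order, the critical value should then double under an exponential tail, and grow by the factor $2^{5/2}\approx5.66$ under the tail in Theorem 1. Table 1 shows these ratios for the critical values of Arnold and Reinschlüssel (2024a).

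**Table 1:** Ratio of the 1% to the 10% critical value, $T=1000$

| | Case 0 | Case 1 | Case 2 |
|---|---|---|---|
| $\tau$ | 2.35 | 2.33 | 1.86 |
| $\breve\tau$ | 5.21 | 4.31 | 2.81 |

The heavier tail of $\breve\tau$ is visible in all three cases, although the ratio under detrending is well below the leading-order value. The table is only illustrative, since these levels are moderate and the tabulated values use a simulated $J$.

## 5 Conclusion and outlook

In the Gaussian AR(1) model without a trend or lagged differences, the plain knot test has the best Bahadur slope among all tests. It also has the best type II error exponent among all enrichments satisfying Assumption 2. Enrichment with $J_\infty$ squares the divergence rate but lowers the evidence from order $T$ to order $T^{4/5}$, and this reduction also occurs under detrending.

These findings are compatible with the gains reported at the 5% level against local alternatives. They show that those gains do not carry over to error exponents, and that the ranking reverses at vanishing levels. It remains open at which level the reversal occurs in samples of practical size, and what the exact rate is when $p$ grows with $T$.

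## Appendix

### A Proofs

The statistics do not depend on $\sigma$ or $d_t$, so we set $\sigma=1$ and $d_t=0$. We use two published inequalities for a standard Gaussian vector.

* **Khatri (1967), Šidák (1967).** If $\mathcal C$ is symmetric and convex and $\ell$ is linear, then $P(\mathcal C\cap\{|\ell|\le\eta\})\ge P(\mathcal C)P(|\ell|\le\eta)$.
* **Carbery and Wright (2001).** If $f\neq0$ is a polynomial of degree at most two, then $P(|f|\le\eta(Ef^2)^{1/2})\le C\sqrt\eta$ for an absolute constant $C$.

**Notation.** With sums over $t=1,\dots,T$, put
$$Q=\sum(\Delta y_t)^2,\qquad S=\sum y_{t-1}\Delta y_t=\frac{y_T^2-Q}{2},\qquad D=T^{-2}\sum y_{t-1}^2,\qquad U=\frac{S^2}{TQD}\le T .$$
Under the null, $P_0(|Q/T-1|>\epsilon)\le Ce^{-cT}$ for each $\epsilon>0$. For $p=0$,
$$\hat\sigma^2=\hat\omega^2=\frac{Q}{T-1}\Big(1-\frac UT\Big),\qquad\tau=\frac{(S/T)^2}{\hat\sigma^2D}=\frac{(T-1)U}{T-U}.\tag{A1}$$

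Let $\mathbf C$ be the $T\times T$ lower triangular matrix of ones, and let $\mathbf M$ project off the deterministic regressors. Write the simulated walk as $\mathbf C\xi$ with $\xi\sim N(0,\mathbf I)$. Then
$$\hat\omega\hat\zeta=\frac{g'\xi}{H},\qquad g=T^{-2}\mathbf C'\mathbf My,\qquad H=H(\xi)=T^{-2}\|\mathbf{MC}\xi\|^2 .$$
We have $EH\le1$ and $H\xrightarrow{d}H_\infty>0$. Put $V=\|g\|^2$.

**Fourier representation.** For $k=0,\dots,T-1$, let $u_k=e^{2\pi ik/T}$ and $\tilde f_k=T^{-1/2}\sum_tf_tu_k^{t-1}$. Write $|k|=\min(k,T-k)$ and $\nu_k=T|1-u_k|$, so that $4|k|\le\nu_k\le2\pi|k|$. Let $\Pi_K$ project on the frequencies $|k|\le K$, and put $V_K=\|(\mathbf I-\Pi_K)g\|^2$.

Let $X=T^{-1/2}y_T$ and $Y=T^{-3/2}\sum y_t$. Let $B$ be $\sqrt T$ times the OLS trend slope of $y$ in Case 2, and zero otherwise. With $e=\mathbf My$, summation by parts gives
$$(1-u_k)\tilde y_k=\widetilde{(\Delta y)}_k-X,\qquad T^2(1-\bar u_k)\tilde g_k=\tilde e_k-\bar u_kT^{-1/2}\textstyle\sum_te_t .\tag{A2}$$
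Under the null, $\widetilde{(\Delta y)}_k=\tilde\varepsilon_k$ for $k\ne0$ in all three cases. Hence
$$D=\sum_{k\ne0}\frac{|\tilde\varepsilon_k-X|^2}{\nu_k^2}+Y^2-\frac{X^2}T,\qquad\nu_k^2\tilde g_k=\tilde\varepsilon_k-X+B+T(1-\bar u_k)Y\,1_{\text{Case 0}}\quad(k\ne0).\tag{A3}$$

Define the diagonal forms
$$D^\circ=\sum_{k\ne0}|\tilde\varepsilon_k|^2/\nu_k^2,\qquad V^\circ=\sum_{k\ne0}|\tilde\varepsilon_k|^2/\nu_k^4 .$$
For fixed $K$, consider $X$, $Y$, $B$ and the $2K+1$ real coordinates of $\Pi_Kg$. These are $r=2K+4$ linear functionals of $\varepsilon$ with bounded variances. Let $m$ be their largest absolute value. By (A3), $m=0$ implies $D=D^\circ$ and $V_K=V^\circ$. In general,
$$\sqrt D\le\sqrt{D^\circ}+Cm,\qquad\sqrt{V_K}\le\sqrt{V^\circ}+Cm,\qquad\sqrt{V-V_K}\le Cm .\tag{A4}$$

The first lemma holds for every sample, so it can be used on rare events. We write $P^*$ for probability over the simulations.

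**Lemma 1 (Quantile range).** *Let $\epsilon>0$. There are $K$, $A$ and $c$ such that the following hold for all large $T$ and all samples with $V>0$ and $0<\hat\omega<\infty$.*

*(a) $(q-\epsilon)\sqrt{V_K}\le\hat\omega J_\infty\le(q+\epsilon)\sqrt{V_K}+A\sqrt{V-V_K}$.*

*(b) $P^*(A^{-1}\le\hat\omega J_R/\sqrt V\le A)\ge1-\epsilon$ for $2\le R\le\infty$.*

*(c) $P^*(\hat\omega J_R\le\eta\sqrt V)\ge(c\eta)^R$ for $R<\infty$ and $0<\eta\le1$.*

*Proof.* (a) The partial sums of the $k$th unit Fourier vector are at most $2\sqrt T/\nu_k$ in modulus. Hence
$$EH((\mathbf I-\Pi_K)\xi)\le4\sum_{|k|>K}\nu_k^{-2}\le C/K .$$
Since $\sqrt H$ is a seminorm, $H_K=H(\Pi_K\xi)$ satisfies $H_K/H\xrightarrow{p}1$ as $T\to\infty$ and then $K\to\infty$. Below, $o(1)$ refers to this iterated limit and is uniform in the sample.

By symmetry, $\hat\omega J_\infty$ is twice the $1-\alpha$ quantile of $|g'\xi|/H$. Write $g'\xi=(\Pi_Kg)'\xi+\sqrt{V_K}Z$, where $Z\sim N(0,1)$ is independent of $\Pi_K\xi$. A shift lowers the normal probability of a centred interval. So, for $V_K>0$ and $u<u'<q/2$, conditioning on $\Pi_K\xi$ gives
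$$P^*\big(|g'\xi|\le u\sqrt{V_K}H\big)\le P(|Z|\le u'H_K)+o(1)<1-\alpha .$$
For $u>u'>q/2$ and large $A$,
$$P^*\Big(|g'\xi|\le\big(u\sqrt{V_K}+A\sqrt{V-V_K}\big)H\Big)\ge P(|Z|\le u'H_K)-P(|Z|>\sqrt A)-P(H<A^{-1/2})-o(1)>1-\alpha .$$
These two bounds prove (a).

(b) Let $\zeta=g'\xi/(\sqrt VH)$. Then $P^*(|\zeta|>A)\le P(|Z|>\sqrt A)+P(H<A^{-1/2})$, which is uniformly small for large $A$. For real $h$, the polynomial $f=g'\xi/\sqrt V-hH$ has $Ef^2\ge1$. The Carbery-Wright inequality gives
$$P^*(|\zeta-h|\le\eta)\le P(H>\eta^{-1/3})+P^*(|f|\le\eta^{2/3})\le C\eta^{1/3}.$$
This settles $R=\infty$. For finite $R$ we apply Markov's inequality to two counts.

* If $\hat\omega J_R/\sqrt V>2A$, at least $\alpha R/2$ draws have $|\zeta|>A$. This has probability at most $(2/\alpha)P^*(|\zeta|>A)$.
* If $\hat\omega J_R/\sqrt V\le\eta$, more than half of the draws lie within $\eta$ of each other. So do at least a quarter of all pairs, which has probability at most $4C\eta^{1/3}$.

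(c) The frequencies $1\le|k|\le3$ span six real dimensions. This span contains a unit vector $\phi\perp g$ with $\mathbf{MC}\phi=\mathbf C\phi$. By (A2), $H(\phi)\ge c_0:=(6\pi)^{-2}$.

Condition on the part of $\xi$ orthogonal to $\phi$, which determines $g'\xi$. Then $H$ is a non-negative quadratic in $\phi'\xi$ with leading coefficient at least $c_0$. It exceeds $c_0/16$ with probability at least $P(|Z|>1/4)>1/2$. Thus $P^*(|\zeta|\le\eta/2)\ge c\eta$. Requiring this of all $R$ draws proves (c). ∎

For $d,v\in(0,\infty]$, not both infinite, define
$$I(d,v)=\begin{cases}\dfrac1{8d}+\dfrac{d^2}{2v},&v\ge8d^3,\\[2mm]\dfrac38v^{-1/3},&v<8d^3.\end{cases}$$
On the curve $d\sqrt v=h$, the first branch is minimal at $d^5=h^2/16$, where $v=16d^3$. The second branch joins it continuously and increases in $d$. Therefore
$$\min_{d\sqrt v=h}I(d,v)=c_*(4h)^{-2/5}.\tag{A5}$$
For $h=1/4$, the minimiser is $d_*=2^{-8/5}$, $v_*=2^{-4/5}$.

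**Lemma 2 (Joint small balls).** *Fix $K$, and let $L\to\infty$ with $L=o(T)$.*

*(a) $P_0(LD\le d,\ L^3V_K\le v)\le\exp\{-(I(d,v)-o(1))L\}$.*

*(b) In Cases 0 and 1, $P_0(X^2\ge1.9,\ L^3V_K\le2)\le e^{-0.48L}$ for large $T$.*

*(c) For $\epsilon>0$, the event*
$$\mathcal A_\epsilon=\{LD\le(1+\epsilon)d_*,\ \ L^3V\le(1+\epsilon)v_*,\ \ m\le L^{-2}\}$$
*has null probability at least $\exp\{-(c_*+o(1))L\}$.*

*Proof.* For $a,b\ge0$, consider the non-negative quadratic forms in $\varepsilon$
$$F=aL^2D+bL^4V_K,\qquad F^\circ=aL^2D^\circ+bL^4V^\circ .$$
The eigenvalues of $F^\circ$ are zero and $\mu_k=aL^2/\nu_k^2+bL^4/\nu_k^4$, $k\ne0$. Dominated convergence, using $\nu_k\ge4|k|$ and $L=o(T)$, yields
$$\frac1L\sum_{k\ne0}\log(1+\mu_k)\to\frac1\pi\int_0^\infty\log\Big(1+\frac a{x^2}+\frac b{x^4}\Big)dx=\sqrt{a+2\sqrt b}=:s(a,b).\tag{A6}$$
To evaluate the integral, factor $x^4+ax^2+b=(x^2+r_1^2)(x^2+r_2^2)$ with $\operatorname{Re}r_i\ge0$. Then use $\int_0^\infty\log(1+r_i^2/x^2)dx=\pi r_i$ and $(r_1+r_2)^2=a+2\sqrt b$.

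The two forms agree on the subspace $\{m=0\}$, whose codimension is at most $r$. By interlacing, the $j$th largest eigenvalue of $F$ is at least the $(j+r)$th largest eigenvalue of $F^\circ$. The same holds for $F$ restricted to $\{X=0\}$. Removing $r$ eigenvalues changes the sum in (A6) by $O(\log L)$. Hence
$$\max\big\{E_0e^{-F/2},\ E_0[e^{-F/2}\mid X=0]\big\}\le\exp\{-(s(a,b)/2-o(1))L\}.\tag{A7}$$

(a) By Markov's inequality, the probability is at most $\exp\{-\tfrac L2(s(a,b)-ad-bv)+o(L)\}$, with $0\cdot\infty=0$. If $v\ge8d^3$, take $b=d^2/v^2$ and $a=1/(4d^2)-2d/v$. Otherwise take $a=0$ and $b=v^{-4/3}/4$.

(b) Take $a=0$ and $b=1/4$, so that $s(a,b)=1$. Here $X=\tilde\varepsilon_0$ is independent of the other Fourier coefficients. Completing the square gives
$$E_0[e^{-F/2}\mid X]=E_0[e^{-F/2}\mid X=0]\,\exp\Big\{-\frac12\min\Big(\sum_{k\ne0}|\tilde\varepsilon_k|^2+F\Big)\Big\},$$
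where the minimum is over all $\varepsilon$ with the given $X$.

For complex $x,x'$ we have $|x|^2+\mu|x-x'|^2\ge\mu|x'|^2/(1+\mu)$. The distance from $X$ to the line $\mathbb R(1-\bar u_k)$ is $|X\cos(\pi k/T)|$. By (A3), the minimum is thus at least
$$X^2\sum_{|k|>K}\frac{\mu_k\cos^2(\pi k/T)}{1+\mu_k}=X^2L\Big(\frac1\pi\int_0^\infty\frac{dx}{1+4x^4}+o(1)\Big)=X^2L\Big(\frac14+o(1)\Big).$$
On the event in (b), $F\le L/2$. By (A7) and Markov's inequality, its probability is at most
$$\exp\{L(1/4-1/2-1.9/8+o(1))\}=\exp\{-(0.4875-o(1))L\}.$$

(c) Take $a=2^{1/5}$ and $b=2^{-8/5}$. Let $\tilde P$ have density proportional to $e^{-F^\circ/2}$ with respect to $P_0$. Under $\tilde P$, the real Fourier coordinates are independent centred normals with variances $(1+\mu_k)^{-1}$.

The means of $LD^\circ$ and $L^3V^\circ$ under $\tilde P$ are the partial derivatives in $a$ and $b$ of the left side of (A6). By concavity, they converge to $\partial_as=d_*$ and $\partial_bs=v_*$. Both variables are weighted sums of independent $\chi_1^2$ variables with weights $O(1/L)$, so their variances vanish.

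Hence there is $\epsilon_T\to0$ such that $\mathcal B=\{|LD^\circ-d_*|\le\epsilon_T,\ |L^3V^\circ-v_*|\le\epsilon_T\}$ has $\tilde P(\mathcal B)\to1$. It follows that
$$P_0(\mathcal B)=E_0[e^{-F^\circ/2}]\,\tilde E[e^{F^\circ/2}1_{\mathcal B}]=\exp\{-\tfrac L2(s(a,b)-ad_*-bv_*)+o(L)\}=e^{-(c_*+o(1))L}.$$
The set $\{LD^\circ\le d_*+\epsilon_T,\ L^3V^\circ\le v_*+\epsilon_T\}$ contains $\mathcal B$ and is symmetric and convex. By $r$ applications of the Khatri-Šidák inequality, intersecting it with $\{m\le L^{-2}\}$ retains at least a fraction $(cL^{-2})^r$ of its probability. By (A4), the intersection lies in $\mathcal A_\epsilon$ for large $T$. ∎

**Lemma 3 (Null tail without enrichment).**

*(a) In Cases 0 and 1, if $4\le L=O(T)$, then $P_0(-\tfrac T2\log(1-U/T)\ge L)\le CL^{3/2}e^{-L}$.*

*(b) In all cases, if $L\to\infty$ and $L=o(T)$, then $P_0(U\ge L)\le e^{-(1/2-o(1))L}$.*

*Proof.* (a) Put $\bar S=S/Q$ and $\bar D=TD/Q$, so that $U=\bar S^2/\bar D$. Both depend only on the direction of $\Delta y$, which is uniform and independent of $Q$. The likelihood ratio of this direction under the root $1+\beta/T$ is
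$$\Lambda_\beta=\big(1-(2\beta\bar S-\beta^2\bar D)/T\big)^{-T/2},\qquad E_0\Lambda_\beta=1 .$$

We first restrict $\bar D$. Since $E_0\bar D=E_0D\le1$, we have $P_0(\bar D>e^L)\le e^{-L}$. Also, $D\ge(T^{-3/2}\sum y_{t-1})^2$, the square of a normal variable with variance bounded away from zero. Thus
$$P_0(\bar D<e^{-2L})\,P_0(Q\le2T)\le P_0(D<2e^{-2L})\le Ce^{-L}.$$

Cover $[e^{-2L},e^L]$ by $O(L^{3/2})$ intervals $[(1-L^{-1/2})^2d,\ d]$. The event in (a) is $U\ge h:=T(1-e^{-2L/T})$. Fix an interval and the sign of $\bar S$, and take $\beta=\pm\sqrt{h/d}$ with that sign. On this part of the event,
$$2\beta\bar S-\beta^2\bar D\ge h\big(2\sqrt{\bar D/d}-\bar D/d\big)\ge h(1-1/L).$$
Markov's inequality for $\Lambda_\beta$ bounds its probability by
$$e^{-L}\big(1+(e^{2L/T}-1)/L\big)^{T/2}\le Ce^{-L}.$$
Summing over intervals and signs proves (a).

(b) In Cases 0 and 1, this follows from (a). In Case 2, $y_T=0$ and $U=Q/(4TD)$. On $Q\le(1+\epsilon)T$, the event implies $LD\le(1+\epsilon)/4$. Apply Lemma 2(a) with $v=\infty$ and let $\epsilon\to0$. ∎

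**Lemma 4 (Alternatives).** *Under Assumption 1, $n^2V\xrightarrow{d}H_\infty$ and $U\asymp_pn$. In Cases 0 and 1, $U/n\xrightarrow{p}1/2$. For $p=0$, in all cases, $\hat\omega\asymp_p1$ and $\tau\asymp_pn$.*

*Proof.* Let $\varsigma^2=1/(1-\varrho^2)\asymp T/n$. The variable $\sum x_{t-1}^2/(T\varsigma^2)$ has mean $1+O(1/n)$ and variance $O(1/n)$. Moreover, $\sum x_{t-1}\varepsilon_t=O_p(\varsigma\sqrt T)$. Hence
$$\sum(\Delta x_t)^2=\sum\varepsilon_t^2+\frac n{1+\varrho}(1+o_p(1)).\tag{A8}$$
In Cases 0 and 1, $Q(1-U/T)=\sum\varepsilon_t^2-O_p(1)$. With (A8), this gives $U/n\xrightarrow{p}1/2$.

In Case 2, $y_t=x_t-(t/T)x_T$ with $x_T=O_p(\varsigma)$. This changes $Q$ and $S$ by factors $1+o_p(1)$. Since $\sum(t/T)x_t=O_p(T^{3/2}/n)$, it multiplies $D$ by $1+x_T^2/(3\varsigma^2)+o_p(1)$. In all cases, therefore, $U\asymp_pn$, and $U/T$ is bounded away from one with probability tending to one. The claims on $\hat\omega$ and $\tau$ follow from (A1).

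Finally, $\mathbf My=\mathbf Mx$ and $(1-\varrho)x_t=\varepsilon_t-\varrho\Delta x_t$, so
$$ng=T^{-1}\mathbf C'\mathbf M\varepsilon-\varrho T^{-1}\mathbf C'\mathbf M\Delta x .$$
The squared norm of the first term has the law of $H$, because a matrix and its transpose have the same singular values. The second term has norm $O_p(n^{-1/2})$. Indeed, $\mathbf C'\Delta x$ has entries $x_T-x_{t-1}$ with variances $O(T/n)$. Summation by parts gives $\|(\mathbf I-\mathbf M)\Delta x\|=O_p(n^{-1/2})$, and $\mathbf C$ has operator norm at most $T$. ∎

**Proof of Proposition 1.**

1. Compare the alternative with the random walk that has the same $d_t$ and innovation variance $2/(1+\varrho)$. By (A8), the log likelihood ratio is
$$\ell_T=\mathcal K_T+\frac12\Big(\frac{1+\varrho}2\sum(\Delta x_t)^2-\sum\varepsilon_t^2\Big)=\mathcal K_T+o_p(n).$$
Validity of $\hat\pi$ under that random walk gives, for each $\epsilon>0$,
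$$P_\varrho\big(\hat\pi\le e^{-(1+2\epsilon)\mathcal K_T},\ \ell_T\le(1+\epsilon)\mathcal K_T\big)\le e^{-\epsilon\mathcal K_T}\to0 .$$

2. Part 1 supplies the upper bounds. Note that $\tau$ is increasing in $U$. In Cases 0 and 1, Lemma 4 gives $-\tfrac T2\log(1-U/T)=(1+o_p(1))\mathcal K_T$, and Lemma 3(a) yields the lower bound.

   For Case 2, Lemma 3(b) holds along all admissible sequences. So there are $L_0$ and $\delta\in(0,1)$ with $P_0(U\ge L)\le e^{-L/3}$ whenever $L_0\le L\le\delta T$. As $U\le T$, monotonicity gives $\mathcal E(\tau)\ge\delta U/3$ when $\delta U\ge L_0$. Lemma 4 completes the proof. ∎

**Proof of Theorem 1.**

1. Put $L=(qz)^{2/5}$, so that $L\to\infty$ and $L=o(T)$. Fix a small $\epsilon>0$ and take $K$ from Lemma 1. Constants multiplying $\epsilon$ below do not depend on $\epsilon$ or $K$. Let
$$\mathcal G=\{|Q/T-1|\le\epsilon,\ U\le L\}.$$
By Lemma 3(b), its complement has probability at most $e^{-(1/2-o(1))L}$. This is negligible because $c_*<1/2$. On $\mathcal G$, (A1) gives $\hat\omega^2=\hat\sigma^2=1+O(\epsilon)$ and $\tau\le(1+o(1))L$. By Lemma 1(a), $J_\infty\ge(1-C\epsilon)q\sqrt{V_K}$.

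   *Upper bound when $X^2\le2Q/T$.* Here $|S|\le Q/2$, so $\tau\le(1+C\epsilon)/(4D)$ on $\mathcal G$. Thus $\breve\tau\ge z$ implies
$$LD\,\sqrt{L^3V_K}\le h:=(1+C\epsilon)/4 .$$
The region $\{d\sqrt v\le h\}$ is covered by the strips $\{d\le1/8\}$ and $\{v\le1/64\}$ and by finitely many rectangles $[0,d_i]\times[0,v_i]$ with $d_i\sqrt{v_i}=(1+\epsilon)h$. The strips have rates $I(1/8,\infty)=1$ and $I(\infty,1/64)=3/2$. By Lemma 2(a) and (A5), the total probability is at most $\exp\{-(c_*-C\epsilon-o(1))L\}$.

   *Upper bound when $X^2>2Q/T$.* This cannot occur in Case 2. In the other cases, $X^2\ge1.9$ on $\mathcal G$. Since $\tau\le(1+o(1))L$, the event $\breve\tau\ge z$ forces $L^3V_K\le2$. By Lemma 2(b), the probability is at most $e^{-0.48L}$, and $0.48>c_*$.

   *Lower bound.* Define $\mathcal A_\epsilon$ and $\mathcal G$ with $L'=(1+C_1\epsilon)L$ in place of $L$. By Lemma 2(c), their intersection has probability at least $e^{-(c_*+o(1))L'}$. On it, $S/T=-1/2+O(\epsilon)$. By (A4), $\sqrt{V-V_K}=o(L'^{-3/2})$, so Lemma 1(a) gives $J_\infty\le(1+C\epsilon)q\sqrt{v_*}\,L'^{-3/2}$. As $4d_*\sqrt{v_*}=1$,
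$$\breve\tau\ge(1-C\epsilon)L'^{5/2}/q\ge z$$
for a suitable $C_1$. Letting $\epsilon\to0$ proves part 1.

2. Lemmas 1(b) and 4 give $J_\infty\asymp_p1/n$, so $\breve\tau\asymp_pn^2$. Since $n\le2T$, part 1 applies to $z=An^2$ for every fixed $A>0$. The claim follows from the monotonicity of the null tail. ∎

**Proof of Theorem 2.**

1. Let $L\to\infty$ with $L=o(T)$, and fix a small $\eta>0$. Sums now run over $t=p+1,\dots,T$. Intersect $\mathcal A_1$, taken with $K=0$, with the events
$$LD>\frac18,\qquad\max_{1\le t\le T}(\Delta y_t)^2\le\eta T,\qquad\Big|T^{-1}\sum\Delta y_{t-i}\Delta y_{t-j}-1_{i=j}\Big|\le\eta\quad(0\le i,j\le p).$$
The first fails with probability at most $e^{-(1-o(1))L}$ by Lemma 2(a). The others fail with probability at most $Ce^{-cT}$ by Chernoff bounds for Gaussian quadratic forms. By Lemma 2(c), the intersection has probability at least $e^{-L}$ for large $T$. We work on this intersection.

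   Since $|X|\le L^{-2}$, we have $y_t^2=O(\eta T)$ for $t\le p$ and for $t\ge T-p$. Use $2y_{t-1}\Delta y_t=\Delta(y_t^2)-(\Delta y_t)^2$ and $y_{t-1}=y_{t-j-1}+\sum_{i=1}^j\Delta y_{t-i}$ to obtain
$$T^{-1}\sum y_{t-1}\Delta y_t=-\tfrac12+O(\eta),\qquad T^{-1}\sum y_{t-1}\Delta y_{t-j}=\tfrac12+O(\eta)\quad(1\le j\le p).$$
Also, $\sum y_{t-1}^2\asymp T^2/L$, which is of larger order than $T$. Partialling out the lags changes this sum by $O(T)$ and the numerator of $\hat\rho$ by $O(\eta T)$. Thus $|T\hat\rho|\asymp L$, $\|\hat\delta\|=O(\eta+L/T)$ and $\hat\sigma\asymp\hat\omega\asymp1$.

   Let $\delta(\lambda)$ minimise (2) subject to $\rho=0$, with residuals $r_t(\lambda)$. Its residual sum of squares is at most that of $\delta=0$, which forces $\|\delta(\lambda)\|=O(\eta)$ uniformly in $\lambda$. For small $\eta$, therefore, $|\sum y_{t-1}r_t(\lambda)|\ge T/4$ for all $\lambda$.

   By the Karush-Kuhn-Tucker conditions, $y_{t-1}$ is inactive exactly when $|\sum y_{t-1}r_t(\lambda)|\le\lambda w$. Hence $\lambda_0(w)\ge T/(4w)$, and
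$$\tau_{\gamma,\kappa}\ge cL^\gamma J_R^{-\kappa}.$$
By Lemma 1(b), $J_R\le CL^{-3/2}$ with conditional probability at least $1/2$. Taking $L$ to be a large multiple of $z^\theta$ gives the bound $O(z^\theta)$.

   For finite $R$, take $L=\log z$ instead. By Lemma 1(c), $J_R\le Cz^{-1/\kappa}L^{-3/2}$ with conditional probability at least $(cz^{-1/\kappa})^R$. Then $\tau_{\gamma,\kappa}\ge z$ for large $T$, which gives the bound $O(R\log z)$.

2. Since $(\gamma+\kappa)\theta<1$, part 1 applies to $z=AT^{\gamma+\kappa}$ for every fixed $A>0$. This proves the displayed bound.

   Now fix $|\varrho|<1$ in Case 0 or 1. The Karush-Kuhn-Tucker conditions and the Cauchy-Schwarz inequality give $w\lambda_0(w)\le(Q\sum y_{t-1}^2)^{1/2}=O_p(T)$. OLS is consistent, so $\hat\rho=O_p(1)$ and $\hat\sigma,\hat\omega\xrightarrow{p}1$. Lemmas 1(b) and 4 give $1/J_R=O_p(T)$. Hence $\tau_{\gamma,\kappa}=O_p(T^{\gamma+\kappa})$. ∎

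**Proof of Theorem 3.** Reflect the root at one by putting $\varrho'=2-\varrho>1$. Since $(\varrho'-1)^2=(\varrho-1)^2$,
$$dP_\varrho/dP_{\varrho'}=\exp\{-2(1-\varrho)S\}.\tag{A9}$$
Call an event negligible if its $P_\varrho$-probability is $o(e^{-AT})$ for every $A$.

*Upper bound in part 1.* The event $\sum\varepsilon_t^2>T^{5/4}$ is negligible. Outside it, $\sum y_t^2\le CT^{5/4}$ and $\hat\sigma^2\le CT^{1/4}$. There, $\tau\le k_T$ implies $|S|\le CT^{3/4}$, and also $|y_T|\le T$ for large $T$. Under $P_{\varrho'}$, $y_T$ is normal with standard deviation of order $\varrho'^T$. By (A9), the remaining probability is at most
$$e^{CT^{3/4}}P_{\varrho'}(|y_T|\le T)=\varrho'^{-T}e^{o(T)}.$$

*A lower bound for small $S$.* Under $P_{\varrho'}$, write $y_t=b_t+h_ty_T$, where
$$h_t=\frac{\operatorname{Cov}(y_t,y_T)}{\operatorname{Var}(y_T)}=\frac{\sinh(t\log\varrho')}{\sinh(T\log\varrho')}$$
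and $b$ is independent of $y_T$. The sequence $h$ is increasing and convex with $h_0=0$ and $h_T=1$. Hence $\|\Delta h\|^2\le\Delta h_T\to1-1/\varrho'<1$.

The bridge $b$ has $b_0=b_T=0$ and density proportional to $\exp\{-\frac12\sum(b_t-\varrho'b_{t-1})^2\}$. By the triangle inequality, this sum is at least $(\varrho'-1)^2\|b\|^2$. So $E\|b\|^2\le CT$, and $\|\Delta b\|^2\le CT$ with probability at least $1/2$.

For such $b$, regard
$$2S=(1-\|\Delta h\|^2)\,y_T^2-2y_T\,\Delta b'\Delta h-\|\Delta b\|^2$$
as a quadratic in $y_T$. It has a root in $[0,C\sqrt T]$, and its slope within unit distance of that root is $O(\sqrt T)$. The density of $y_T$ there is at least $c\varrho'^{-T}$. By (A9),
$$P_\varrho(|S|\le\delta)\ge c\,\delta\,T^{-1/2}\varrho'^{-T},\qquad0<\delta\le1 .\tag{A10}$$

*Part 2.* Fix $\epsilon>0$. If any of $Q$, $T^2D$ and $V$ is at most $e^{-\epsilon T}$, then $|\Delta y_t|\le4T^2e^{-\epsilon T/2}$ for $2\le t\le T-1$. For $V$, this follows from $\|\mathbf My\|\le2T^2\sqrt V$. Each $\Delta y_t$ has conditional density at most one given the past, so these three events are negligible. By Assumption 2, so is $\{\bar G_T\le e^{-\epsilon T}\}$.

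Outside these four events, $|S|\le e^{-2\epsilon T}$ implies $\tau\le U\le Te^{-2\epsilon T}$ for large $T$. With conditional probability at least $1/2$, we then have $\tau/G_T\le Te^{-\epsilon T}\le k_T$. By (A10),
$$\liminf T^{-1}\log P_\varrho(\tau/G_T\le k_T)\ge-\log\varrho'-2\epsilon .$$
Letting $\epsilon\to0$ proves part 2. The choice $G_T=1$ completes part 1.

*Part 3.* By Lemma 1(b), the conditional median of $J_R$ is at least $c\sqrt V/\hat\omega\ge c\sqrt{V/Q}$. For every $\epsilon>0$, both $\{V\le e^{-\epsilon T}\}$ and $\{Q\ge e^{\epsilon T}\}$ are negligible. This verifies Assumption 2. ∎
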